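# A Sharp √3 Cost of Safety in Data-Driven Pricing with Bounded Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who prices from historical valuations may keep a regret budget under Kolmogorov shifts while seeking protection against one-Wasserstein shifts of the same radius $\varepsilon$. Feng (2026) showed that, for densities bounded by $B>17/8$, a budget proportional to $\varepsilon$ raises the Wasserstein minimax regret at first order, and left $B=2$ open. We determine the size of this cost, letting the sample size grow first and the radius shrink second. On every nonempty relatively open subclass of a band between two continuous density envelopes, any budget $o(\sqrt\varepsilon)$ multiplies the minimax regret by at least $\sqrt3$. For densities bounded by $B$, we compute the constrained and unconstrained leading constants for every $B>1$. Their ratio equals $\sqrt3$ at $B=3/(2\sqrt2)$ and is about $1.986$ at $B=2$. On these classes we also find the exact leading-order frontier, from just above the least feasible budget up to a small multiple of $\sqrt\varepsilon$. For budgets proportional to $\varepsilon$, the multiplier first matters at order $\varepsilon^{3/4}$, and we compute that term.

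## 1. Introduction

A price that maximizes historical revenue can perform poorly after a small movement in customers' valuations. The seller can guard against this by randomizing the price, but randomization wastes revenue when demand has not moved. A seller who limits that waste gives up some protection. We ask how much.

We use the model of Feng (2026). The seller observes independent full valuations whose laws lie within distance $\varepsilon$ of the future law. One policy must keep its worst-case regret below a budget $b$ under Kolmogorov distance, while minimizing its worst-case regret under Wasserstein distance. Write $G_E(b)$ for the resulting value and $W_E^\star$ for the value without a budget. The index $E$ records whether historical laws must belong to the future-law class.

Besbes, Ma and Mouchtaki (2025) introduced the heterogeneous-history framework and found the pricing rates $\varepsilon$ and $\sqrt\varepsilon$ for the two metrics. Feng (2026) studied the joint problem. On the class $\mathcal D_B$ of densities at most $B$, Feng bounds $G_E(L\varepsilon)$ from below and $W_E^\star$ from above. The two bounds separate when $B>17/8$. They identify neither value, and $\mathcal D_2$ is stated there as unresolved. Limiting risk in a benchmark model while minimizing it in a larger one goes back to Hodges and Lehmann (1952); see also Armstrong, Kline and Sun (2025). Bergemann and Schlag (2011) study minimax-regret pricing near a known law. Li, Lu and Ye (2019) and Chen, Hu and Wang (2024) solve maximin-revenue pricing on Wasserstein balls. Fiechtner and Blanchet (2025) give small-radius expansions of Wasserstein regret for smooth losses, which exclude posted prices.

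Our proofs build on Feng's optimal-price ceiling, comparison of two price windows, and use of nearly tied prices under a common history. Log-uniform prices and truncated revenue curves appear in Li, Lu and Ye (2019).

### 1.1 Main results and implications

Our first result is a lower bound that holds throughout every density band. Let the future class be any nonempty relatively open subset of the laws whose densities lie between two continuous envelopes. Then
$$
\liminf_{\varepsilon\downarrow0}\frac{G_E(b)}{W_E^\star}\ge\sqrt3\qquad\text{whenever }b=o(\sqrt\varepsilon).\tag{1}
$$
Knowing the future law to any fixed accuracy within the band therefore does not remove the cost of safety. We also compute the leading constant of $W_E^\star$ on each such class.

Our second result gives both leading constants on $\mathcal D_B$ for every $B>1$. It settles $\mathcal D_2$, lowers the threshold for a gap from $17/8$ to $1$, and shows that $\sqrt3$ in (1) is attained.

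Our third result is the exact leading-order frontier on $\mathcal D_B$ for small budgets. With explicit constants $P_B<1$ and $a_B$, the least feasible budget is $(2P_B+o(1))\varepsilon$. For every fixed $L>2P_B$,
$$
G_E(L\varepsilon)=a_B\sqrt\varepsilon-2P_B\sqrt{\frac{B(L-2P_B)}{a_B}}\;\varepsilon^{3/4}+O(\varepsilon^{7/8}).\tag{2}
$$
The second term comes from occasionally posting a random price, possibly far from the empirical optimum. Undercutting the empirical optimum by $O(\varepsilon)$ cannot produce it.

Section 2 sets out the model. Sections 3–5 state the three results, and the appendices prove them.

## 2. Model and Performance Criteria

### 2.1 Prices, histories, and risks

Let $\mathcal P$ be the set of Borel laws on $[0,1]$. For $\mu\in\mathcal P$, put $S_\mu(p)=\mu([p,\infty))$, $r_\mu(p)=pS_\mu(p)$ and $r_\mu^\star=\max_pr_\mu(p)$. A price distribution $q$ on $[0,1]$ has regret $\ell_\mu(q)=r_\mu^\star-\int r_\mu\,dq$. The two metrics are
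$$
d_K(\mu,\nu)=\sup_p|S_\mu(p)-S_\nu(p)|,\qquad d_W(\mu,\nu)=\int_0^1|S_\mu(p)-S_\nu(p)|\,dp\le d_K(\mu,\nu).
$$

Fix a future class $\mathcal C\subseteq\mathcal P$. An environment for a metric $d$ consists of $\mu\in\mathcal C$ and laws $\nu_1,\dots,\nu_n$ with $d(\nu_i,\mu)\le\varepsilon$ for all $i$. Experiment $A$ requires $\nu_i\in\mathcal C$, and experiment $F$ does not. The seller observes independent $X_i\sim\nu_i$.

A policy $\pi=(\pi_n)$ is any sequence of measurable kernels from samples to prices. It may depend on $\mathcal C$, $\varepsilon$ and $b$, but not on the metric. For $E\in\{F,A\}$, its risk is
$$
R_d^E(\pi)=\limsup_{n\to\infty}\ \sup_{\text{environments}}\ \mathbb E\,\ell_\mu\big(\pi_n(\cdot\mid X_{1:n})\big).
$$
The frontier and the oracle value are
$$
G_E(b)=\inf\{R_W^E(\pi):R_K^E(\pi)\le b\},\qquad W_E^\star=\inf_\pi R_W^E(\pi),
$$
with $\inf\varnothing=\infty$. Limits in $\varepsilon$ are taken last.

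### 2.2 Density bands and logarithmic prices

Let $0\le\underline f<\overline f$ be continuous on $[0,1]$, with $\int\underline f<1<\int\overline f$. The *band* $\mathcal B$ consists of the laws with a density $f$ satisfying $\underline f\le f\le\overline f$ a.e. Openness in $\mathcal B$ refers to $d_K$. For $B>1$, the class $\mathcal D_B$ is the band with envelopes $0$ and $B$.

Write $u_\mu(x)=r_\mu(e^x)$ for revenue as a function of log price. A change of variables and a differentiation give
$$
d_W(\mu,\nu)=\int_{\mathbb R}|u_\mu-u_\nu|\,dx,\qquad d_K(\mu,\nu)=\sup_xe^{-x}|u_\mu(x)-u_\nu(x)|,\qquad u_\mu'=u_\mu-e^{2x}f(e^x),\tag{3}
$$
where the last identity holds a.e. if $\mu$ has density $f$. At an optimal price $p$ of $\mu\in\mathcal B$, the band therefore lets $u_\mu$ rise at rate at most $s_+$ and fall at rate at most $s_-$, where
$$
s_+=r_\mu^\star-p^2\underline f(p),\qquad s_-=p^2\overline f(p)-r_\mu^\star .
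$$
Both are nonnegative by Lemma 1 below. Define
$$
\Lambda=s_++s_-,\qquad\kappa(\mu,p)=\frac{s_+s_-}{\Lambda},\qquad\kappa(\mathcal C)=\sup_{\mu\in\mathcal C}\ \min_{p\text{ optimal for }\mu}\kappa(\mu,p).\tag{4}
$$

## 3. A Universal Adaptation Cost on Density Bands

**Theorem 1 (Oracle value and cost of safety).** *Let $\mathcal C$ be a nonempty relatively open subset of a band, and let $E\in\{F,A\}$. Then $0<\kappa(\mathcal C)\le1$, and the following hold as $\varepsilon\downarrow0$.*

*(a) $W_E^\star=(1+o(1))\sqrt{2\kappa(\mathcal C)\,\varepsilon}$.*

*(b) If $b=o(\sqrt\varepsilon)$, then $\liminf G_E(b)/W_E^\star\ge\sqrt3$. Also, $\liminf R_W^E(\pi)/W_E^\star\ge\sqrt3$ for every policy $\pi$ that does not depend on $\varepsilon$.*

*(c) If $\liminf b/W_E^\star>1/2$, then $G_E(b)/W_E^\star\to1$.*

The constant $\sqrt3$ comes from comparing two ways to spend transportation cost. On a flat stretch of the revenue curve, a bump of height $h$ costs $h^2/(2\kappa)$. A bump at an unknown location forces regret $\sqrt{2\kappa\varepsilon}$, and a suitable randomized price loses no more at first order.

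Now let the history also show a sharp peak slightly above the flat stretch. Safety forces the seller onto the peak. Turning that peak into a valley of depth $H$ costs only $H^2/\Lambda$. Splitting the cost $\varepsilon$ between the valley and the bump gives regret $\sqrt{(2\kappa+\Lambda)\varepsilon}$. Since $\Lambda\ge4\kappa$, this is at least $\sqrt3$ times $\sqrt{2\kappa\varepsilon}$.

## 4. Exact Constants Under a Density Ceiling

For $B>1$, let $P=P_B=\frac12\big(1+\sqrt{1-B^{-2}}\big)$ be Feng's optimal-price ceiling. Define positive constants $a_B$ and $w_B$ by
$$
a_B^2=B\big(1-3(1-P)^2\big),\qquad
w_B^2=\begin{cases}2B(1-P)(2P-1),&1<B\le2/\sqrt3,\\ B/4,&2/\sqrt3\le B\le4,\\ 2-4/B,&B\ge4.\end{cases}
$$

**Theorem 2 (Exact adaptation cost).** *Fix $B>1$, $\mathcal C=\mathcal D_B$ and $E\in\{F,A\}$. For every budget schedule with $2\varepsilon\le b=o(\sqrt\varepsilon)$,*
$$
\frac{W_E^\star}{\sqrt\varepsilon}\to w_B,\qquad\frac{G_E(b)}{\sqrt\varepsilon}\to a_B .
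$$
*Moreover $a_B/w_B\ge\sqrt3$, with equality exactly when $B=3/(2\sqrt2)$.*

The table compares these constants with Feng's upper bound $\sqrt{2P}$ on $w_B$ and lower bound $\sqrt B\,P$ on $a_B$. The latter was proved for $B\ge2$.

| $B$ | $w_B$ | earlier upper bound | $a_B$ | earlier lower bound | $a_B/w_B$ |
|---|---|---|---|---|---|
| $3/(2\sqrt2)$ | 0.485 | 1.155 | 0.841 | – | 1.732 |
| 2 | 0.707 | 1.366 | 1.405 | 1.319 | 1.986 |
| 12 | 1.291 | 1.413 | 3.464 | 3.458 | 2.683 |

The ratio is not monotone in $B$. It diverges as $B\to\infty$. It also diverges as $B\downarrow1$, where $w_B\to0$ but $a_B\to1/2$, even though the class shrinks to the uniform law. Since $w_B\to\sqrt2$ as $B\to\infty$, Feng's general bound $W_E^\star\le\sqrt{2\varepsilon}$ has the best possible leading constant for $\mathcal C=\mathcal P$.

## 5. The Small-Budget Frontier and a Matching Policy

Put $\Lambda_B=BP^2$, $\kappa_B=B(1-P)(2P-1)$ and $Q_B(\theta)=2\kappa_B+\Lambda_B(1-\theta)^2$, so that $Q_B(0)=a_B^2$. For $\beta>0$, define
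$$
\Gamma_B(\beta)=\max_{0<\theta\le1}\Big\{\sqrt{Q_B(\theta)}-\beta\,\frac{1-\theta}{\theta}\Big\}.
$$

**Theorem 3 (Small-budget frontier).** *Fix $B>1$, $\mathcal C=\mathcal D_B$ and $E\in\{F,A\}$. Then $\inf_\pi R_K^E(\pi)=(2P+o(1))\varepsilon$. There is $\beta_B>0$ such that, for every fixed $L>2P$ and uniformly over $L\varepsilon\le b\le\beta_B\sqrt\varepsilon$,*
$$
G_E(b)=\sqrt\varepsilon\;\Gamma_B\!\Big(\frac{b-2P\varepsilon}{\sqrt\varepsilon}\Big)+O\big(\varepsilon^{3/8}\sqrt b\big).\tag{5}
$$
*In particular, (2) holds.*

To describe the matching policy, let $\hat\nu$ be the empirical law and $\hat u=u_{\hat\nu}$. Let $\hat p=e^{\hat x}$ be the smallest empirical revenue maximizer. Write $\langle g\rangle_I$ for the average of $g$ on an interval $I$. The *best window* of length $t$ is the rightmost closed interval $J\subset(-\infty,0]$ of length $t$ that maximizes $\langle\hat u\rangle_J$.

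Given a small $\beta>0$, let $\omega\in(0,1/2]$ solve
$$
\beta=\omega^2\chi(\omega),\qquad\chi(\omega)=\frac{\Lambda_B(1-\omega)}{\sqrt{Q_B(\omega)}}.\tag{6}
$$
Set $\tau=2/\sqrt{Q_B(\omega)}$ and $t=\tau\sqrt\varepsilon$. The *hedging policy* has three steps.

1. Find the best window $J$ and its scaled shortfall $c=(\hat u(\hat x)-\langle\hat u\rangle_J)/\sqrt\varepsilon\ge0$.
2. Test whether $\hat\nu(D)\le B|D|+4\varepsilon$ for every interval $D$. If the test passes and $c>0$, set $\theta=\min\{1,\beta/c\}$. Otherwise set $\theta=1$.
3. Post $\hat p$ with probability $1-\theta$. With probability $\theta$, post $e^U$ with $U$ uniform on $J$.

A failed test indicates that the shift is not a Kolmogorov shift, so the budget no longer restricts the seller. The next result compares this policy with sample average approximation (SAA), which always posts $\hat p$.

**Proposition 1 (Exact risk of SAA).** *On $\mathcal D_B$ with $B>1$ fixed,*
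$$
R_W^A(\mathrm{SAA})=a_B\sqrt\varepsilon+O(\varepsilon^{7/8}),\qquad R_W^F(\mathrm{SAA})=\sqrt{a_B^2+\Lambda_B}\,\sqrt\varepsilon+O(\varepsilon^{7/8}).
$$

For budgets proportional to $\varepsilon$, SAA is thus optimal at first order in experiment $A$, but misses the $\varepsilon^{3/4}$ term. So does every policy that stays within $O(\varepsilon)$ of $\hat p$, because future revenue is Lipschitz. In experiment $F$, SAA is suboptimal already at first order.

## Conclusion

Under a density band, a safety budget $o(\sqrt\varepsilon)$ costs at least a factor $\sqrt3$, and this factor cannot be improved. Under a constant ceiling $B>1$, the cost is known exactly, and a budget proportional to $\varepsilon$ is best spent on a rare hedge. We have not determined the leading-order frontier on $\mathcal D_B$ between the budgets $\beta_B\sqrt\varepsilon$ and $\frac12w_B\sqrt\varepsilon$.

## Appendix A. Revenue Geometry and Sampling

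**Lemma 1 (Revenue near an optimal price).** *Let $\mu\in\mathcal B$, let $B=\max\overline f$, and let $p$ be optimal for $\mu$.*

*(a) We have $r_\mu^\star\ge1/(4B)$, $r_\mu(z)\le Bz(1-z)$ and $1/(4B)\le p\le P_B$. Every price with revenue at least $1/(4B)-\delta$ is at most $P_B+O(\delta)$.*

*(b) Both $s_+$ and $s_-$ are nonnegative.*

*(c) For small $t$, some interval $I\subset(-\infty,0]$ of length $t$ satisfies $\langle u_\mu\rangle_I\ge r_\mu^\star-\kappa(\mu,p)t/2-o(t)$. The remainder is uniform over $\mathcal B$, and is $O(t^2)$ on $\mathcal D_B$.*

*Proof.* Part (a) follows Feng's price-ceiling argument. We have $1-Bz\le S_\mu(z)\le B(1-z)$. The first inequality at $z=1/(2B)$ gives $r_\mu^\star\ge1/(4B)$, and $p\ge r_\mu^\star$. The concave function $Bz(1-z)$ equals $1/(4B)$ at $P_B$ and has negative derivative there. This proves (a).

Put $x^\star=\log p$. By (3) and uniform continuity of the envelopes, $u_\mu'\in[-s_--o(1),\,s_++o(1)]$ on $[x^\star-t,x^\star+t]$. For constant envelopes the error is $O(t)$. If $s_+$ or $s_-$ were negative, $u_\mu$ would be strictly monotone near its maximizer. This proves (b).

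For (c), take $I=[x^\star-ts_-/\Lambda,\ x^\star+ts_+/\Lambda]$. Integrating the slope bounds gives
$$
\int_I(r_\mu^\star-u_\mu)\le\frac{t^2(s_+s_-^2+s_-s_+^2)}{2\Lambda^2}+o(t^2)=\frac{\kappa(\mu,p)t^2}{2}+o(t^2),
$$
with remainder $O(t^3)$ on $\mathcal D_B$. ∎

Write $\varepsilon'=\varepsilon+\varepsilon^2$. The rules we use are measurable: $\hat p$ and the test involve finitely many comparisons, and the best window is the largest maximizer of a function that is continuous in the window and measurable in the sample.

**Lemma 2 (Sampling reduction).** *Let $0<\varepsilon\le1$. Suppose a rule has regret at most $g$ whenever $\mu\in\mathcal C$ and $d(\hat\nu,\mu)\le\varepsilon'$. Then $R_d^E\le g$. For $\mathcal C=\mathcal D_B$, one may also assume that the test of Section 5 passes if $d=d_K$ or $E=A$.*

*Proof.* Let $\bar\nu=n^{-1}\sum_i\nu_i$. Convexity gives $d(\bar\nu,\mu)\le\varepsilon$. For arbitrary independent observations, $\mathbb E\,d_K(\hat\nu,\bar\nu)\le4/\sqrt n$ (Feng, 2026, Lemma 1). Hence $d_K(\hat\nu,\bar\nu)\le\varepsilon^2$ with probability tending to one, uniformly over environments. On that event $d(\hat\nu,\mu)\le\varepsilon'$, and off it the regret is at most one.

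If $d=d_K$ or $E=A$, then on the same event $\hat\nu$ is within Kolmogorov distance $2\varepsilon$ of $\mu\in\mathcal D_B$ or of $\bar\nu\in\mathcal D_B$. The test then passes. ∎

## Appendix B. Proof of the Common-History Lower Bounds

**Lemma 3 (Plateau certificates).** *Let $\mathcal C$ be relatively open in a band. Suppose $\nu_0\in\mathcal C$ attains its optimal revenue $r_0$ at every price in $[p',p]$, where $p'<p$. Suppose the slopes $s_\pm$ at $(\nu_0,p)$ are positive. Define $\Lambda$ and $\kappa$ by (4), and put $Q(\omega)=2\kappa+\Lambda(1-\omega)^2$.*

*There are a constant $C$ and numbers $\rho=\rho_\varepsilon\to1$, with $1-\rho=O(\varepsilon^{3/8})$ on $\mathcal D_B$, such that the following hold for small $\varepsilon$. Put $\delta=1-\rho+\varepsilon^{1/8}$. For both experiments, every policy $\pi$, and every $\omega$ with $\varepsilon^{3/8}\le\omega\le\min\{s_+,s_-\}/\Lambda$:*

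*(a) $R_W^E(\pi)\ge(1-\delta)\sqrt{2\kappa\varepsilon}$ and $R_K^E(\pi)\ge(1-\delta)\,2p\varepsilon$.*

*(b) If $R_K^E(\pi)\le b$, then*
$$
R_W^E(\pi)\ge\rho\sqrt{Q(\omega)\varepsilon}-\frac{1-\omega}{\omega}(b-2p\varepsilon)-\frac{C\delta b}{\omega}.
$$

*(c) If $\pi$ has zero risk at radius zero, then $R_W^E(\pi)\ge\rho\sqrt{Q(\omega)\varepsilon}$.*

*Proof.* **Admissible perturbations.** Put $N=\lceil\varepsilon^{-1/8}\rceil$ and $Z=[\log p-C_0N\sqrt\varepsilon,\ \log p]$. The constant $C_0$ is chosen large enough for $Z$ to hold the shapes built below. Then $|Z|=O(\varepsilon^{3/8})$, and $u_{\nu_0}=r_0$ on $Z$ for small $\varepsilon$.

Call $\phi$ a *profile* if it is continuous and piecewise linear, vanishes outside $Z$, and has slopes in $[-s_-,s_+]$. Every profile has $\|\phi\|_\infty=O(\varepsilon^{3/8})$. For $x\in Z$, replace the density of $\nu_0$ by
$$
f(e^x)=e^{-2x}\big(r_0+\rho\phi(x)-\rho\phi'(x)\big).
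$$
The expression in parentheses lies between
$$
p^2\underline f(p)+(1-\rho)s_+-\|\phi\|_\infty\quad\text{and}\quad p^2\overline f(p)-(1-\rho)s_-+\|\phi\|_\infty .
$$
By continuity of the envelopes, we can choose $\rho\to1$ so that $f$ stays in the band for every profile. We also require $1-\rho$ to exceed a large constant times $\varepsilon^{3/8}$. For constant envelopes, $1-\rho=O(\varepsilon^{3/8})$ suffices for both purposes.

Since $\phi$ vanishes at the ends of $Z$, the total mass is unchanged. By (3), the new law $\mu[\phi]$ has revenue curve $u_{\nu_0}+\rho\phi$. It belongs to $\mathcal C$ for small $\varepsilon$, by openness. Using $\rho\le e^{-|Z|}$, we have for any profiles $\phi,\psi$
$$
d_W(\mu[\phi],\mu[\psi])=\rho\|\phi-\psi\|_1,\qquad d_K(\mu[\phi],\mu[\psi])\le\|\phi-\psi\|_\infty/p.\tag{7}
$$
Because $u_{\nu_0}\le r_0$ everywhere, the regret of any log price $x\in[-\infty,0]$ under $\mu[\phi]$ is at least
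$$
\rho\big(\max\phi-\phi(x)\big).\tag{8}
$$

A *tent* of height $h$ rises with slope $s_+$ and falls with slope $-s_-$. It has base $h/\kappa$ and area $h^2/(2\kappa)$.

**The oracle bound.** Let the history be i.i.d. from $\nu_0$. Take as futures the $N$ laws given by disjoint tents of height $h=\sqrt{2\kappa\varepsilon}$. They are Wasserstein-admissible by (7). By (8), every price has average regret at least $\rho h(1-1/N)$ over these futures. The distribution of the posted price is the same under all of them, which proves the first bound in (a).

**A history with a peak.** Note that $\omega\le1/2$. Set
$$
H=\frac{\Lambda(1-\omega)\sqrt\varepsilon}{\sqrt{Q(\omega)}},\qquad h=\frac{2\kappa\sqrt\varepsilon}{\sqrt{Q(\omega)}},\qquad c=\omega H,\qquad\zeta=\frac H\Lambda .
$$
Direct substitution gives
$$
\frac{H^2}{\Lambda}+\frac{h^2}{2\kappa}=\varepsilon,\qquad h+H-c=\sqrt{Q(\omega)\varepsilon},\qquad c\le\zeta\min\{s_+,s_-\}.
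$$
Also $h\le H$, because $\Lambda\ge4\kappa$, and $p\varepsilon/c=O(\varepsilon^{1/8})$.

Choose an interval $M$ of length $2Np\varepsilon/\kappa$. Define a profile $v$ as follows. It equals $c$ on $M$. It has slope $s_+$ on the interval of length $\zeta$ just left of $M$, and slope $-s_-$ on the interval of length $\zeta$ just right of $M$. At the outer ends of these two intervals it is nonpositive. From there it returns to zero at the steepest permitted slopes, and it vanishes elsewhere. Put
$$
g=c-v\ge0,\qquad k(x)=\big(H-\Lambda\operatorname{dist}(x,M)\big)_+ .
$$
Subtracting $k$ from $v$ exchanges the slopes $s_+$ and $-s_-$ on the two flanks, so $v-k$ is a profile. Moreover,
$$
k\ge H(1-g/c)\quad\text{everywhere}.\tag{9}
$$
Indeed, within distance $\zeta$ of $M$ we have $g\ge(c/\zeta)\operatorname{dist}(x,M)$, and farther away we have $g\ge c$.

Let the history be i.i.d. from $\mu[v]\in\mathcal C$, which is allowed in both experiments. Let $g_n$ be the expected value of $g$ at the posted log price, and put $\bar g=\limsup_ng_n$.

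**Wasserstein futures.** Place disjoint tents $T_1,\dots,T_N$ of height $h$ away from the supports of $v$ and $k$. Put $\phi_j=v-k+T_j$. Then $\|\phi_j-v\|_1=\varepsilon+|M|H=\varepsilon(1+O(\varepsilon^{3/8}))$. By (7) and the choice of $\rho$, each $\mu[\phi_j]$ is admissible.

We have $\max\phi_j\ge h$ and $\sum_jT_j\le hg/c$. With (9), this gives
$$
\frac1N\sum_j(\max\phi_j-\phi_j)\ge h+H-c-\lambda g,\qquad\lambda=\frac{H+h/N}{c}-1\le\frac{1-\omega+\delta}{\omega}.
$$
Apply (8) and take expectations. We obtain
$$
R_W^E(\pi)\ge\rho\sqrt{Q(\omega)\varepsilon}-\lambda\bar g.\tag{10}
$$
The future $\mu[v]$ is admissible at radius zero and gives expected regret at least $\rho g_n$. Under the hypothesis of (c) we therefore have $\bar g=0$, which proves (c).

**Kolmogorov futures.** Place disjoint tents $T_1',\dots,T_N'$ of height $2p\varepsilon$ inside $M$. Put $\psi_j=v-(p\varepsilon/H)k+T_j'$. The function $v-(p\varepsilon/H)k$ is a convex combination of profiles and is constant on $M$, so $\psi_j$ is a profile. Since $\|\psi_j-v\|_\infty\le p\varepsilon$, each $\mu[\psi_j]$ is admissible by (7).

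We have $\max\psi_j\ge c+p\varepsilon$. With (9), this gives
$$
\frac1N\sum_j(\max\psi_j-\psi_j)\ge2p\varepsilon(1-1/N)+(1-p\varepsilon/c)\,g .
$$
Hence
$$
R_K^E(\pi)\ge\rho\big[2p\varepsilon(1-1/N)+(1-p\varepsilon/c)\,\bar g\big].
$$
This proves the second bound in (a). If $R_K^E(\pi)\le b$, it also gives $\varepsilon=O(b)$ and $\bar g\le b-2p\varepsilon+O(\delta b)$. Substituting into (10) proves (b). ∎

## Appendix C. Proof of the Universal Adaptation Cost

*Proof of Theorem 1.* **Positivity.** Choose a constant $\vartheta\in(0,1)$ such that $f_0=(1-\vartheta)\underline f+\vartheta\overline f$ integrates to one. Mixing any member of $\mathcal C$ with a small amount of $f_0$ gives a member of $\mathcal C$ that lies in a strictly narrower band. Lemma 1(b), applied to that band, shows that its slopes relative to $\mathcal B$ are positive at every optimal price. The optimal prices form a compact set, so $\kappa(\mathcal C)>0$. Also $\kappa(\mu,p)\le s_+\le1$.

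**Upper bounds.** Write $\kappa=\kappa(\mathcal C)$ and $t=\sqrt{2\varepsilon/\kappa}$. Post a log price uniformly on the best window $J$ of length $t$. Given $\mu\in\mathcal C$, choose an optimal price with $\kappa(\mu,p)\le\kappa$, and take $I$ from Lemma 1(c). Since $\langle\hat u\rangle_I\le\langle\hat u\rangle_J$, the regret is at most
$$
\frac{\kappa t}2+o(t)+\frac1t\int(\mathbf 1_I-\mathbf 1_J)(u_\mu-\hat u)\,dx .
$$
The last term is at most $\varepsilon'/t$ if $d_W(\hat\nu,\mu)\le\varepsilon'$. It is at most $2\varepsilon'$ if $d_K(\hat\nu,\mu)\le\varepsilon'$. Lemma 2 gives
$$
R_W^E\le(1+o(1))\sqrt{2\kappa\varepsilon},\qquad R_K^E\le(\tfrac12+o(1))\sqrt{2\kappa\varepsilon}.\tag{11}
$$

**Creating a plateau.** Take $\mu\in\mathcal C$ with $\kappa(\mu,p)>0$ at all its optimal prices, and fix one such price $p$. For small $\eta>0$, define $\nu_\eta$ by
$$
S_{\nu_\eta}(z)=\min\{S_\mu(z),\,(r_\mu^\star-\eta)/z\}.
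$$
Its density is $(r_\mu^\star-\eta)/z^2$ on $U_\eta=\{r_\mu>r_\mu^\star-\eta\}$, and agrees a.e. with that of $\mu$ elsewhere. As $\eta\downarrow0$, the set $U_\eta$ shrinks to the compact set of optimal prices, on which $\underline f(z)<r_\mu^\star/z^2<\overline f(z)$. Thus $\nu_\eta\in\mathcal B$ for small $\eta$.

Since $d_K(\nu_\eta,\mu)\to0$, we also have $\nu_\eta\in\mathcal C$. Its revenue is maximal on a neighborhood of $p$, and $\kappa(\nu_\eta,p)\to\kappa(\mu,p)$. Lemma 3 therefore applies with values of $\kappa$ whose supremum is at least $\kappa(\mathcal C)$.

**Lower bounds.** Lemma 3(a) and (11) prove parts (a) and (c). For part (b), fix a small $\omega$ in Lemma 3(b). When $b=o(\sqrt\varepsilon)$, it gives $\liminf G_E(b)/\sqrt\varepsilon\ge\sqrt{Q(\omega)}$. As $\omega\downarrow0$, we have $Q(\omega)\to2\kappa+\Lambda\ge6\kappa$. Taking the supremum over plateaus and dividing by the limit in (a) gives $\sqrt3$.

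Finally, let $\pi$ not depend on $\varepsilon$. If its risk at radius zero is positive, then $R_W^E(\pi)/W_E^\star\to\infty$. Otherwise the same argument applies, using Lemma 3(c). ∎

## Appendix D. Proofs for the Bounded-Density Class

Throughout this appendix, $\mathcal C=\mathcal D_B$. Implicit constants depend only on $B$, and on $L$ where it appears. Put
$$
p_0=\min\{P,3/4\},\qquad K(z)=B(1-z)(2z-1).
$$

### D.1 The oracle coefficient and a saddle point

**Lemma 4.** *We have $2\kappa(\mathcal D_B)=w_B^2$. Moreover, $\kappa(\mu,p)\le K(p_0)$ for every $\mu\in\mathcal D_B$ and every optimal $p$.*

*Proof.* Write $S=S_\mu(p)$ and $z=1-S/B$. The density bound gives $p\le z$, so
$$
\kappa(\mu,p)=r_\mu^\star\Big(1-\frac{r_\mu^\star}{Bp^2}\Big)=S\Big(p-\frac SB\Big)\le K(z).\tag{12}
$$
By Lemma 1(a), $1\ge S\ge1/(4BP)=B(1-P)$. Thus $z\in[1-1/B,P]$. The function $K$ is concave with maximum at $3/4$, which proves the second claim. Its maximum on $[1-1/B,P]$ is attained at $P$, $3/4$ or $1-1/B$ in the three cases defining $w_B$. In each case the maximum equals $w_B^2/2$.

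Conversely, let $\max\{1/2,1-1/B\}<z<P$. Take the law with density $B$ on $[0,z-1+1/B]\cup[z,1]$. Its revenue is at most $1/(4B)$ on the first block, increases between the blocks, and decreases after $z$. At $z$ it equals $Bz(1-z)>1/(4B)$. Hence $z$ is the unique optimal price, and $\kappa(\mu,z)=K(z)$. Such values of $z$ approach the maximizer found above. ∎

**Lemma 5.** *For small $\beta>0$, equation (6) has a solution $\omega\asymp\sqrt\beta$ in $(0,1/2]$. With $\tau=2/\sqrt{Q_B(\omega)}$, every $\theta\in(0,1]$ satisfies*
$$
\Phi(\theta):=\frac1\tau+\frac{\tau Q_B(\theta)}4-\beta\frac{1-\theta}\theta\ \le\ \sqrt{Q_B(\omega)}-\beta\frac{1-\omega}\omega\ =\ \Gamma_B(\beta).\tag{13}
$$
*Moreover, $\Gamma_B(\beta)=a_B-2\sqrt{\Lambda_B\beta/a_B}+O(\beta)$.*

*Proof.* On $[0,1/2]$, the function $\chi$ is continuous and positive. This gives existence of $\omega$ and $\omega\asymp\sqrt\beta$. Using (6), we compute
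$$
\Phi(\theta)-\Phi(\omega)=\chi(\omega)(\theta-\omega)^2\Big[\frac1{2(1-\omega)}-\frac1\theta\Big]\le0 .
$$
Also $\sqrt{Q_B(\theta)}\le1/\tau+\tau Q_B(\theta)/4$, with equality at $\theta=\omega$. These two facts prove (13).

For the expansion, use $\sqrt{Q_B(\omega)}=a_B-\Lambda_B\omega/a_B+O(\omega^2)$ and $\chi(\omega)=\Lambda_B/a_B+O(\omega)$. By (6), the latter gives $\omega=\sqrt{a_B\beta/\Lambda_B}+O(\beta)$. ∎

### D.2 Risks of the hedging policy

**Lemma 6.** *There is $\beta_B>0$ such that, uniformly over $0<\beta\le\beta_B$ and in both experiments, the hedging policy satisfies*
$$
R_K^E\le2P\varepsilon+\beta\sqrt\varepsilon+O(\varepsilon^{3/2}),\qquad R_W^E\le\Gamma_B(\beta)\sqrt\varepsilon+O(\varepsilon).
$$

*Proof.* By Lemma 2, and since $d_W\le d_K$, we may assume $d_W(\hat\nu,\mu)\le\varepsilon'$. Write $u=u_\mu$, $r^\star=r_\mu^\star$ and $\Delta=\hat u-u$, so that $\|\Delta\|_1\le\varepsilon'$. Let $p^\star$ be optimal for $\mu$, and take $I$ from Lemma 1(c). Note that $2/a_B\le\tau\le2/\sqrt{Q_B(1/2)}$.

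The function $S_\mu$ is $B$-Lipschitz and $S_{\hat\nu}$ is monotone. A gap $y$ between them therefore encloses area at least $y^2/(2B)$. It follows that $\|\Delta\|_\infty\le d_K(\hat\nu,\mu)=O(\sqrt\varepsilon)$. Hence both $u(\hat x)$ and $\langle u\rangle_J$ are at least $r^\star-O(\sqrt\varepsilon)$. By Lemma 1(a), every price the policy posts is at most $P+O(\sqrt\varepsilon)$.

**Step 1: Kolmogorov risk.** Suppose $d_K(\hat\nu,\mu)\le\varepsilon'$. The test passes, so $\theta c\le\beta$. By (3), $r^\star-\hat u(\hat x)\le P\varepsilon'$. The policy's empirical regret is $\theta c\sqrt\varepsilon$. At every posted price, $\Delta\le(P+O(\sqrt\varepsilon))\varepsilon'$. Adding these three terms proves the first bound. With $\theta=0$, the same calculation gives
$$
R_K^E(\mathrm{SAA})\le2P\varepsilon+O(\varepsilon^{3/2}).\tag{14}
$$

**Step 2: local parameters.** Put
$$
\bar p=\min\{P,\max\{p_0,p^\star,\hat p\}\},\qquad\bar\Lambda=B\bar p^2,\qquad\bar\kappa=K(\bar p).
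$$
Then $p^\star\le\bar p$ and $\hat p\le\bar p+O(\sqrt\varepsilon)$. We claim that $\kappa(\mu,p^\star)\le\bar\kappa+O(\sqrt\varepsilon)$.

If $\bar p=p_0$, this is Lemma 4. Otherwise $\bar p>3/4$, and some price at least $\bar p$ earns $r^\star-O(\sqrt\varepsilon)$. Thus $r^\star\le B\bar p(1-\bar p)+O(\sqrt\varepsilon)$. By (12), $\kappa(\mu,p^\star)\le r^\star(1-r^\star/\bar\Lambda)$. The function $y\mapsto y(1-y/\bar\Lambda)$ has derivative at most one for $y\ge0$. It increases up to $\bar\Lambda/2$, which exceeds $B\bar p(1-\bar p)$, and it equals $\bar\kappa$ at $B\bar p(1-\bar p)$. The claim follows.

Lemma 1(c), the inequality $\langle\hat u\rangle_I\le\langle\hat u\rangle_J$ and the definition of $c$ now bound the regret $\ell=r^\star-(1-\theta)u(\hat x)-\theta\langle u\rangle_J$ by
$$
\ell\le\frac{\bar\kappa t}2-(1-\theta)c\sqrt\varepsilon+(1-\theta)\Delta(\hat x)+\theta\langle\Delta\rangle_J-\langle\Delta\rangle_I+O(\varepsilon).\tag{15}
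$$

Suppose the test passes. Then an interval $D$ has mass in $[0,B|D|+4\varepsilon]$ under both $\hat\nu$ and $\mu$. So $S_{\hat\nu}-S_\mu$ changes by at most $B|D|+4\varepsilon$ across $D$. Since this difference is $O(\sqrt\varepsilon)$, we obtain
$$
|\Delta(x)-\Delta(y)|\le\bar\Lambda|x-y|+O(\varepsilon)\qquad\text{for }x,y\in[\hat x-t,\hat x+t].\tag{16}
$$

**Step 3: a first bound.** Let $T$ be the interval of length $t$ centered at $\hat x$. If $\theta<1$, the test passes, and (16) gives $\Delta(\hat x)\le\langle\Delta\rangle_T+\bar\Lambda t/4+O(\varepsilon)$. Substitute this into (15) and use $|(1-\theta)\mathbf 1_T+\theta\mathbf 1_J-\mathbf 1_I|\le1$. For every $\theta\in[0,1]$, we obtain
$$
\frac\ell{\sqrt\varepsilon}\le\frac1\tau+\frac{\tau a_B^2}4-\frac{\tau B\theta}{16}-(1-\theta)c+O(\sqrt\varepsilon).\tag{17}
$$
Here we used $2\bar\kappa+\bar\Lambda=B(1-3(1-\bar p)^2)\le a_B^2$ and $\bar\Lambda\ge B/4$.

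Let $\eta\in(0,1/2)$ be a constant depending only on $B$, to be fixed in Step 4. As $\beta\downarrow0$, both $1/\tau+\tau a_B^2/4$ and $\Gamma_B(\beta)$ tend to $a_B$. If $\max\{\theta,c\}\ge\eta$, the two subtracted terms in (17) total at least a positive constant. For small enough $\beta_B$, (17) then proves the second bound of the lemma.

It remains to treat $\theta<\eta$ and $c<\eta$. In this case the test passes and $c=\beta/\theta$.

**Step 4: the sharp bound.** Put $\zeta=(1-\theta)t/2$, and now let $T=[\hat x-\zeta,\hat x+\zeta]$. By (16),
$$
\Delta(x)\ge\Delta(\hat x)-\bar\Lambda|x-\hat x|-O(\varepsilon)\qquad(x\in T).\tag{18}
$$
Integrating over $T$ and dividing by $t$ gives
$$
(1-\theta)\Delta(\hat x)\le\frac1t\int_T\Delta+\frac{\bar\Lambda(1-\theta)^2t}4+O(\varepsilon).\tag{19}
$$
If $J\cap T=\varnothing$, then $|\mathbf 1_T+\theta\mathbf 1_J-\mathbf 1_I|\le1$. Substituting (19) into (15) yields
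$$
\frac\ell{\sqrt\varepsilon}\le\frac1\tau+\frac\tau4\big(2\bar\kappa+\bar\Lambda(1-\theta)^2\big)-\beta\frac{1-\theta}\theta+O(\sqrt\varepsilon).\tag{20}
$$

Suppose instead that $J$ meets $T$. The weight function is then bounded only by $1+\theta$, which costs an extra $\theta\varepsilon'/t$. We show that slack in (18) pays for this. Since $J$ is longer than $T$, it contains an endpoint $y$ of $T$.

First we bound $\hat u(y)$ from below. The test gives $|\hat u(x)-\hat u(y)|\le(B+1)|x-y|+4\varepsilon$ on $J$. Suppose $\hat u(\hat x)-\hat u(y)=4\varepsilon+\sigma$ with $\sigma>0$. Then $\hat u(\hat x)-\hat u\ge\sigma/2$ on a subinterval of $J$ of length $\min\{t/2,\ \sigma/(2B+2)\}$. This function is nonnegative, and its integral over $J$ is $c\tau\varepsilon$. As $c<\eta<1$, it follows that $\sigma\le C_1\sqrt{\eta\varepsilon}$, where $C_1$ depends only on $B$. Thus in all cases
$$
\hat u(y)\ge\hat u(\hat x)-C_1\sqrt{\eta\varepsilon}-4\varepsilon .
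$$

Next we bound $u(y)$ from above. Put $m=\min\{1/(4B),\ B(p_0^2-1/4)\}>0$. On $T$, (3) gives
$$
u'\le B/4\le\bar\Lambda-m,\qquad u'\ge\frac1{4B}-\bar\Lambda-O(\sqrt\varepsilon).
$$
Hence $u(y)\le u(\hat x)+(\bar\Lambda-m)\zeta+O(\varepsilon)$.

Put $\gamma=m/(4a_B)$. Since $\zeta\ge\sqrt\varepsilon/(2a_B)$, we have $m\zeta\ge2\gamma\sqrt\varepsilon$. Fix $\eta\in(0,1/2)$ so that
$$
C_1\sqrt\eta\le\gamma,\qquad\eta\le\frac{\gamma^2}{8B},\qquad\eta\le1-P .
$$
The bounds on $\hat u(y)$ and $u(y)$ then give
$$
\Delta(y)\ge\Delta(\hat x)-\bar\Lambda\zeta+\gamma\sqrt\varepsilon-O(\varepsilon).
$$
By (16) and $\bar\Lambda\le B$, we may add $(\gamma\sqrt\varepsilon-2B|x-y|)_+$ to the right side of (18). Within $T$, this term is supported between $\hat x$ and $y$. Its integral over $T$ is $\gamma^2\varepsilon/(4B)\ge2\eta\varepsilon\ge\theta\varepsilon'$. So (19) improves by at least $\theta\varepsilon'/t$, and (20) holds in this case too.

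Finally, the derivative of $2K(z)+Bz^2(1-\theta)^2$ in $z$ is at least $B(6-6z-4\theta)$. This is nonnegative for $z\le P$ and $\theta\le1-P$. Hence $2\bar\kappa+\bar\Lambda(1-\theta)^2\le Q_B(\theta)$. Now (20) and (13) give $\ell\le\Gamma_B(\beta)\sqrt\varepsilon+O(\varepsilon)$. ∎

### D.3 Proofs of Theorems 2 and 3

*Proof of Theorem 3.* Let $\nu_0$ have density $B$ on $[0,1/(2B)]\cup[P,1]$ and density $1/(4Bz^2)$ in between. This law belongs to $\mathcal D_B$. Its revenue is at most $1/(4B)$, with equality on $[1/(2B),P]$. At $p=P$ its slopes are
$$
s_+=BP(1-P),\qquad s_-=BP(2P-1).
$$
Thus Lemma 3 applies with $\Lambda=\Lambda_B$, $\kappa=\kappa_B$ and $\delta=O(\varepsilon^{1/8})$. Lemma 3(a) and (14) give the least feasible budget.

Put $\beta=(b-2P\varepsilon)/\sqrt\varepsilon$. Since $b\ge L\varepsilon$ and $L>2P$, we have $\beta\asymp b/\sqrt\varepsilon$. The solution of (6) therefore satisfies $\omega\asymp\sqrt b\,\varepsilon^{-1/4}$, which is at least a constant times $\varepsilon^{1/4}$. Decrease $\beta_B$, if necessary, so that $\omega\le\min\{s_+,s_-\}/\Lambda_B$. Lemma 3(b) and (13) give
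$$
G_E(b)\ge\sqrt\varepsilon\,\Gamma_B(\beta)-O\big(\varepsilon^{7/8}+\varepsilon^{1/8}b/\omega\big)=\sqrt\varepsilon\,\Gamma_B(\beta)-O\big(\varepsilon^{3/8}\sqrt b\big).
$$

For the upper bound, run the hedging policy with $\beta'=\beta-\varepsilon^{3/4}$. By Lemma 6, it meets the budget for small $\varepsilon$. Let $\omega'$ solve (6) for $\beta'$. Taking $\theta=\omega'$ in the definition of $\Gamma_B(\beta)$ gives
$$
\Gamma_B(\beta')\le\Gamma_B(\beta)+\varepsilon^{3/4}/\omega'=\Gamma_B(\beta)+O(\sqrt\varepsilon).
$$
Hence $G_E(b)\le\sqrt\varepsilon\,\Gamma_B(\beta)+O(\varepsilon)$, which proves (5). The expansion in Lemma 5 gives (2). ∎

*Proof of Theorem 2.* The first limit follows from Theorem 1(a) and Lemma 4. The second follows from Theorem 3 with $L=2$.

If $B\le2/\sqrt3$, then $a_B^2-3w_B^2=B(3P-2)^2$. This vanishes exactly when $P=2/3$, that is, when $B=3/(2\sqrt2)$. If $B\ge2/\sqrt3$, then $P\ge3/4$, so $a_B^2\ge13B/16$. Since $w_B^2\le B/4$, the squared ratio is at least $13/4$. ∎

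### D.4 Proof of Proposition 1

*Proof.* **Experiment $A$.** By Lemma 2, we may assume that the test passes. Inequality (17) with $\theta=0$ and $\tau=2/a_B$ gives the upper bound. SAA has zero risk at radius zero, because its regret is at most $2d_K(\hat\nu,\mu)$. Lemma 3(c), applied to the law $\nu_0$ of Section D.3 with $\omega=\varepsilon^{3/8}$, gives the lower bound.

**Experiment $F$, upper bound.** Monotonicity of $S_{\hat\nu}$ gives (18) for $x\in[\hat x-t,\hat x]$, without the test. Hence
$$
\Delta(\hat x)\le\langle\Delta\rangle_{[\hat x-t,\hat x]}+\bar\Lambda t/2+O(\varepsilon).
$$
Inequality (15) with $\theta=0$ then gives $\ell\le\varepsilon/t+t(a_B^2+\Lambda_B)/4+O(\varepsilon)$. Choose $t=2\sqrt{\varepsilon/(a_B^2+\Lambda_B)}$.

**Experiment $F$, lower bound.** Use the same $\nu_0$ and the notation of Lemma 3. Put
$$
(H,h)=(2\Lambda_B,\,2\kappa_B)\sqrt{\frac{\varepsilon}{2\Lambda_B+2\kappa_B}} .
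$$
Let $\phi$ be a V-shaped profile with slopes $-s_-$ and $s_+$ and minimum $\varepsilon-H$ at a point $y$. Let $T_1$ be a disjoint tent of height $h$. Put
$$
k(x)=\big(H-\Lambda_B(y-x)\big)_+\mathbf 1\{x\le y\}.
$$
For small $\varepsilon$, the support of $k$ lies on the left flank of $\phi$. There $\phi+k$ rises with slope $s_+$ to the value $\varepsilon$ at $y$, and just after $y$ it jumps down by $H$. Elsewhere $\phi+k\le0$.

As in Lemma 3, $u_{\nu_0}+\rho(\phi+k)$ is the revenue curve of a law $\nu$. The jump corresponds to an atom at $e^y$, which experiment $F$ allows. The price $e^y$ is the unique optimum of $\nu$.

The future $\mu[\phi+T_1]$ is at Wasserstein distance
$$
\rho\Big(\frac{H^2}{2\Lambda_B}+\frac{h^2}{2\kappa_B}\Big)=\rho\varepsilon
$$
from $\nu$. Under i.i.d. sampling from $\nu$, the regret of $\hat p$ relative to $\nu$ tends to zero. Since $r_\nu$ is upper semicontinuous with a unique maximizer, $\hat p\to e^y$ in probability. Future revenue is continuous, so (8) shows that the limiting regret is at least
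$$
\rho(h+H-\varepsilon)=\sqrt{(a_B^2+\Lambda_B)\,\varepsilon}-O(\varepsilon^{7/8}).\qquad∎
$$
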